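# Finding the Maximum Likelihood Center of Two Permutations Under the Average-Precision (AP) Distance Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how few permutations are needed to make maximum likelihood estimation intractable in the Average-Precision (AP) variant of the Mallows model. Under Kendall's tau, or any other metric, two permutations are trivial to aggregate, because either one is an optimal center. We prove that under the asymmetric AP distance the problem is NP-hard for two worst-case input permutations. It is NP-hard even to name one item in the top half of some optimal center. We then classify all distances that weigh an inversion by a fixed function of the relative position of its lower item in the center, provided this function is twice continuously differentiable and bounded away from zero. Two permutations can be aggregated in $O(n\log n)$ time if the function is nondecreasing, and the problem is NP-hard if it decreases anywhere.

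## 1 Introduction

The Mallows model (Mallows 1957) assigns to a ranking a probability that decays exponentially with its Kendall's tau distance from a hidden center. That distance treats all positions alike, although the top of a ranking usually matters most. De Stefani, Epasto, Upfal, and Vandin (2016) therefore introduced the *AP model*. Its distance comes from the AP correlation (Yilmaz, Aslam, and Robertson 2008), and charges $n/(2(j-1))$ for an inversion whose lower item has position $j$ in the center.

Their Theorem 1 states that computing the maximum likelihood center, the *AP-ML problem*, is NP-hard. Its proof pads an instance of the Kendall problem so that the AP weights become almost constant, and it uses a number of permutations that grows with $n$. The Kendall problem is now known to be hard for three permutations (Peters 2026; Madarasi 2026), and padding transfers this to the AP model. That approach cannot reach two permutations, where the Kendall problem is trivial.

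We show that the AP problem is nevertheless hard for two permutations. Our contributions are the following.

- The decision version of AP-ML is NP-complete for two permutations, and the minimum total distance has no fully polynomial-time approximation scheme (FPTAS) unless P = NP (Theorem 1). The number two is optimal, since a single permutation is its own center.
- For every smooth weight function bounded away from zero, and every fixed number of permutations, we determine whether an optimal center is easy or NP-hard to find (Theorem 2). With two permutations, any decrease of the weights toward the bottom, however slight, makes the problem hard.
- The hardness reaches the part of the ranking that the AP distance is meant to emphasize. Given two permutations, it is NP-hard to output an item that some AP-ML center places in its top half (Theorem 3).

These are worst-case results. They do not concern inputs drawn at random from the model.

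The hardness comes from an effect that Kendall's tau does not have. An optimal center may reverse a pair on which both inputs agree, in order to move a popular item upward. We build instances in which each such reversal almost exactly pays for itself. The interactions among the reversals then encode a numerical matching problem.

Section 2 discusses earlier work, and Section 3 gives the definitions and theorems. Section 4 constructs a hard ordering problem, which Section 5 encodes by two permutations. Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

Minimizing the total Kendall's tau distance, or Kemeny aggregation, is NP-hard (Bartholdi, Tovey, and Trick 1989). It remains so for every fixed even number $T\ge4$ of permutations (Dwork et al. 2001; Biedl, Brandenburg, and Deng 2009). Peters (2026) and Madarasi (2026) independently extended this to every fixed $T\ge3$. Madarasi also proved that the winner problem is $\Theta_2^p$-complete for three permutations. For the Ulam distance, hardness is known for four (Habib 2026).

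Two inputs are trivial for every metric, including the position-weighted Kendall metrics of Farnoud, Milenkovic, and Touri (2012). Ando and Yokoi (2026) obtain hardness for two inputs by imposing matroid constraints on the output. Our output is unconstrained, and our weights are fixed in advance.

Fligner and Verducci (1986) weigh an inversion by the position of its *higher* item in the center. Reversing all permutations turns such weights into weights of our kind. For prescribed nonnegative weights that decrease toward the bottom, their distance falls on the easy side of our classification (Lemma 1). Thus the two natural ways of favoring the top have different complexity.

We borrow three tools.

- Padding with unanimously ranked items is the device of De Stefani et al. (2016). We keep one more term of the Taylor expansion of the weights. Padding also linearizes reciprocal ranks in a recent hardness proof for mean average precision decoding, which is a different problem (arXiv:2612.24073).
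- Interchangeable items can be kept together in an optimal order (Conitzer 2006). We use the random-representative proof described by Peters (2026).
- The cost of a schedule sorted by the rule of Smith (1956) is a quadratic function of cumulative loads. See Eastman, Even, and Isaacs (1964) and Goemans and Williamson (2000).

## 3 The AP Model and Position-Weighted Distances

For a permutation $\pi$ of $n$ items, let $\pi_i$ be its $i$-th item. The *depth* $t_x$ of an item $x$ is the number of items that precede it. Given another permutation $\sigma$ and $i<j$, let $E_{ij}=1$ if $\sigma$ ranks $\pi_j$ before $\pi_i$, and $E_{ij}=0$ otherwise.

**Definition 1 (Profile).** *A profile is a twice continuously differentiable function $\varphi:(0,1]\to\mathbb R$ with $\inf\varphi>0$. It defines the distance*
$$d_\varphi(\pi,\sigma)=\sum_{i<j}E_{ij}\,\varphi\!\left(\frac{j-1}{n}\right).$$

Kendall's tau has profile $1$, and the AP distance has profile $1/(2x)$. The associated model gives $\sigma$ probability proportional to $\exp(-\beta d_\varphi(\pi,\sigma))$, where $\beta>0$. By relabeling, the normalizing constant does not depend on $\pi$. Maximum likelihood estimation is therefore the following problem.

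**Problem 1 (Optimal center).** *Given a multiset $P$ of permutations, find $\pi$ minimizing $\mathrm{cost}(\pi)=\sum_{\sigma\in P}d_\varphi(\pi,\sigma)$.*

For search problems, NP-hardness refers to polynomial-time Turing reductions.

**Theorem 1.** *For the AP distance and $|P|=2$, it is NP-complete to decide whether the minimum cost is at most a given rational number. Unless P = NP, the minimum cost has no FPTAS.*

**Theorem 2.** *Fix a profile $\varphi$ and a number $T\ge1$ of input permutations. An optimal center can be found in $O(n\log n)$ time if $T=1$, or if $T=2$ and $\varphi$ is nondecreasing. In every other case, finding one is NP-hard.*

**Theorem 3.** *For the AP distance, two input permutations, and an even number of items, it is NP-hard to output an item that lies in the first half of at least one optimal center.*

The case $T\ge3$ of Theorem 2 is a routine consequence of the results cited in Section 2. The new case is $T=2$.

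Let $P=\{\sigma,\tau\}$. Write $x\prec y$ if both permutations rank $x$ before $y$, and let $h(y)=|\{x:x\prec y\}|$. The set of pairs *violated* by $\pi$ is
$$V(\pi)=\{(x,y):x\prec y,\ t_y<t_x\}.$$
Put $g(t)=\varphi(t/n)$ for $t\ge1$, and $g(0)=g(1)$.

**Lemma 1.** *For any weights $g$,*
$$\mathrm{cost}(\pi)=\sum_{t=0}^{n-1}t\,g(t)-\sum_x h(x)g(t_x)+\sum_{(x,y)\in V(\pi)}\bigl(g(t_x)+g(t_y)\bigr).\tag{1}$$
*If $g$ is nonnegative and nondecreasing, sorting the items by increasing $h$ gives an optimal center.*

Where $g$ decreases, the last two terms of (1) conflict. The second term favors placing items with many predecessors early, while the third penalizes placing them before those predecessors. The next section isolates this conflict.

## 4 An Ordering Problem with Breakable Blocks

We reduce from Numerical Matching with Target Sums. The input consists of three multisets $A,B,C$, each containing $q$ positive integers at most $W$. The question is whether they can be arranged into $q$ triples $(a,b,c)\in A\times B\times C$ with $a+b=c$, using each element once. This is NP-complete even when $W$ is written in unary (Garey and Johnson 1979, problem SP17).

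Let $J$ list one triple $(a,b,a+b)$ for each pair of elements $a\in A$, $b\in B$ whose sum occurs in $C$. Number these triples $1,\dots,|J|$, where $|J|\le q^2$. A *solution* is a subset of $J$ whose three coordinates form the multisets $A$, $B$, and $C$. A set $S\subseteq J$ is *solvable* if it contains a solution. We describe the construction for a general $S$, although only Theorem 3 needs $S\ne J$.

Set
$$R=400q^4W^2,\qquad D=6R.$$
Since $W$ is only an upper bound, we may assume that $R$ exceeds any given constant.

**Blocks.** For a triple $j=(a,b,c)$, let $o_j=0$ if $j\in S$, and $o_j=3R$ otherwise. Define
$$\ell_j=o_j+2a,\qquad \mu_j=o_j+R+c,\qquad \nu_j=o_j+2R+2b.$$
These numbers lie in $[D]=\{1,\dots,D\}$ and form an arithmetic progression with difference $r_j=R+b-a$. Put
$$p_j=\left\lfloor\frac{R^5r_j^2}{R^3-r_j}\right\rfloor .$$
The fraction equals $R^2r_j^2+R^2r_j^3/(R^3-r_j)$, and $|r_j-R|\le W$. Hence
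$$|p_j-R^4|\le4WR^3,\qquad -R^3<(R^3-r_j)p_j-R^5r_j^2\le0.\tag{2}$$
In particular, $R^4/2\le p_j\le2R^4$.

Block $j$ consists of two classes $X_j,Y_j$ of $p_j$ items each. Items of $X_j$ have *priority* $\rho=\ell_j$, and items of $Y_j$ have priority $\rho=\nu_j$. We declare $x\prec y$ for $x\in X_j$ and $y\in Y_j$. There are no other relations.

**Free items.** Let $\mathbf 1_s$ be the $s$-th unit vector of $\mathbb Z^D$, and define
$$u_j=\mathbf 1_{\ell_j}-2\cdot\mathbf 1_{\mu_j}+\mathbf 1_{\nu_j},\qquad
u_*=\sum_{a\in A}\mathbf 1_{2a}-2\sum_{c\in C}\mathbf 1_{R+c}+\sum_{b\in B}\mathbf 1_{2R+2b}.$$
For each $s\in[D]$, add
$$R^5-R^4u_*(s)-2\sum_{j:\,\mu_j=s}p_j$$
*free* items of priority $s$. This number is at least $R^5-qR^4-4q^2R^4>0$.

We call the block items and free items *active*. The entries of $u_*$ sum to zero, so there are exactly $m=R^5D$ active items.

**Objective.** For an order $\omega$ of the active items, let $i_x\in\{0,\dots,m-1\}$ be the depth of $x$. For a penalty $K\ge0$, define
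$$\Phi_K(\omega)=\sum_x\rho(x)\,i_x+K\,|V(\omega)|.$$
Each block can stay intact at its average priority $\mu_j$, or it can break and pay the penalty. To describe the resulting cost, define the tail sums
$$U_j(s)=\sum_{s'\ge s}u_j(s'),\qquad U_*(s)=\sum_{s'\ge s}u_*(s'),$$
and for $Z\subseteq J$ put
$$e_Z=\sum_{j\in Z}p_jU_j-R^4U_*.$$

**Lemma 2.** *There is a polynomial-time computable number $\Gamma$, independent of $S$ and $K$, such that*
$$\min_\omega\Phi_K(\omega)=\Gamma+\min_{Z\subseteq J}\Bigl\{\tfrac12\|e_Z\|_2^2+\sum_{j\in Z}p_j\bigl((K-r_j)p_j-R^5r_j^2\bigr)\Bigr\}.\tag{3}$$

The sizes $p_j$ make the last sum negligible when $K=R^3$. The norm is small exactly when $Z$ is a solution contained in $S$.

**Lemma 3.**

*(a) If $S$ is solvable, then $\min\Phi_{R^3}\le\Gamma+R^8/8$.*

*(b) If $S$ is not solvable, then $\min\Phi_{R^3}\ge\Gamma+3R^8/8$.*

*(c) Neither $\min\Phi_{3R^3}$ nor $\sum_x\rho(x)$ depends on $S$.*

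## 5 Encoding the Problem by Two Permutations

### 5.1 Padding

Suppose that all inputs begin with the same sequence and end with the same sequence. We call these items the *padding*, and the remaining items the *core*.

**Lemma 4.** *For every profile $\varphi$ and every $x_0\in(0,1)$, there is $\delta>0$ with the following property. Suppose that the core has at most $\delta n$ items and occupies an interval of depths containing $x_0n$. Then every optimal center has the same initial and final padding sequences as the inputs.*

### 5.2 Prescribing the priorities

In (1), the role of the priority is played by $h$, which the inputs determine. We use two long chains to control $h$ without creating new relations among active items. Set
$$L=m^3,\qquad F=8(q^2+1)DL+1,\qquad M=2F+m.$$
Note that $M=O(R^2L)$. Let $G$ and $H$ be sequences of $F$ new items each. The core consists of $G$, $H$, and the active items, so it has $M$ items.

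Group $0$ consists of the free items, and group $j\ge1$ is block $j$. For $x$ in group $j$, let
$$\alpha(x)=\begin{cases}L(jD+\rho(x))-p_j&\text{if }x\in Y_j,\\ L(jD+\rho(x))&\text{otherwise.}\end{cases}$$

- The core of $\sigma$ lists $H$ and then $G$. Each active item $x$ is inserted after exactly $\alpha(x)$ items of $G$, with ties broken arbitrarily.
- The core of $\tau$ lists $G$ and then $H$. Group $j$ is inserted after $G$ and exactly $LD(q^2-j)$ items of $H$. Group $0$ is listed in the reverse of its order in $\sigma$. Group $j\ge1$ is listed as $X_j$ followed by $Y_j$, each in the reverse of its order in $\sigma$.

In group $j$ we have $LjD<\alpha(x)\le L(j+1)D$. The groups therefore occur in increasing order in $\sigma$ and in decreasing order in $\tau$. Also, $X_j$ precedes $Y_j$ in both. So $\prec$ on the active items is exactly the relation of Section 4.

The sequences $G$ and $H$ are chains of $\prec$, with no relations between them. No active item is a predecessor of a chain item. Counting predecessors within the core, the $i$-th item of either chain has $h=i-1$, and every active item has
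$$h(x)=L\bigl(q^2D+\rho(x)\bigr)\le\frac{F-1}{8}.\tag{4}$$

Finally, given $x_0$ and $n$ with $x_0n$ an integer, add initial padding of length $x_0n-2F$ and final padding of length $n-x_0n-m$. Call the resulting pair of permutations $P(S,x_0,n)$.

**Lemma 5.** *Fix a profile $\varphi$ and a rational $x_0\in(0,1)$ with $\gamma=-\varphi'(x_0)>0$. There is $\delta>0$ such that the following holds whenever $x_0n$ is an integer and $M\le\delta n$. Put $K=2\varphi(x_0)n/(\gamma L)$. On the input $P(S,x_0,n)$,*
$$\min_\pi\mathrm{cost}(\pi)=\kappa+\frac{\gamma L}{n}\bigl(\min\Phi_K+O(1)\bigr),$$
*where $\kappa$ does not depend on $S$. Every optimal center induces an order $\omega$ of the active items with $\Phi_K(\omega)\le\min\Phi_K+O(1)$. The implied constants depend only on $\varphi$ and $x_0$. For the AP profile, $\kappa$ is computable in time polynomial in $n$.*

For the AP profile, taking $x_0=1/2$ and $n=R^3L$ gives $K=R^3$. Together with Lemma 3, this yields Theorem 1.

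### 5.3 Moving the hardness to the top

In the instances above, the top of the center is known padding. To make the top hard to find, we let two instances compete for it.

Let $(\sigma^i,\tau^i)=P(S_i,1/2,n)$ for $i=1,2$, on disjoint sets of items, with $n=R^3L$. Form the concatenations
$$\sigma=\sigma^1\sigma^2,\qquad\tau=\tau^2\tau^1.$$

**Lemma 6.** *For sufficiently large $R$, every optimal AP center of $\{\sigma,\tau\}$ lists all items of one instance before all items of the other.*

The instance placed first faces the penalty $R^3$ and benefits from being solvable. The instance placed second faces the penalty $3R^3$, and by Lemma 3(c) it gains nothing from being solvable. So if exactly one instance is solvable, it takes the whole top half. This is the basis of Theorem 3.

## 6 Conclusion

The NP-hardness of AP-ML holds with two permutations, the smallest possible number. Among the profiles of Definition 1, two permutations are tractable only when the weight never decreases toward the bottom, unless P = NP.

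Several questions remain. Our instances are large, and we have not optimized their size. We do not know whether the winner problem for two permutations is $\Theta_2^p$-complete. We also do not know whether the exact optimum can be found efficiently for two typical samples from the model.

## A Proof of Lemma 1

Charge each pair to its later item in $\pi$. An item $x$ is charged for no disagreement with an earlier predecessor, for two with an earlier successor, and for one with any other earlier item. Its total number of disagreements is therefore
$$t_x-\#\{\text{earlier predecessors}\}+\#\{\text{earlier successors}\}.$$
This equals $t_x-h(x)$ plus the number of violated pairs containing $x$. Multiplying by $g(t_x)$ and summing gives (1).

If $x\prec y$, then $h(x)<h(y)$. Sorting by increasing $h$ thus makes the last sum in (1) zero. For nondecreasing $g$, it also maximizes $\sum_xh(x)g(t_x)$, by the rearrangement inequality. ∎

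## B Proof of Lemma 2

For $Z\subseteq J$, define modified priorities $\rho_Z$ by giving every item of each block $j\notin Z$ the priority $\mu_j$. All other priorities are unchanged. Let $N_s(Z)$ be the number of items with $\rho_Z\ge s$. We first show that
$$\min\Phi_K=\min_{Z\subseteq J}\Bigl\{\sum_{s=1}^D\binom{N_s(Z)}2+K\sum_{j\in Z}p_j^2+\sum_{j\notin Z}r_jp_j^2\Bigr\}.\tag{5}$$

**Lower bound.** Write
$$\Phi_K(\omega)=\sum_{x\text{ before }y}\bigl(\rho(y)+K\cdot[y\prec x]\bigr).$$
Regard each free item as a class of size one. Choose an independent uniform representative from each class, and list the classes contiguously in the order of their representatives in $\omega$.

A pair within one class costs the same in either order. For two different classes, the expected total cost of their pairs equals its value in $\omega$. Hence some optimal order has all classes contiguous.

In such an order, let $Z$ be the set of blocks with $Y_j$ before $X_j$. Then $|V|=\sum_{j\in Z}p_j^2$. For $j\notin Z$,
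$$\sum_{x\in X_j\cup Y_j}\bigl(\rho(x)-\rho_Z(x)\bigr)i_x
=r_j\Bigl(\sum_{y\in Y_j}i_y-\sum_{x\in X_j}i_x\Bigr)\ge r_jp_j^2.$$
Moreover,
$$\sum_x\rho_Z(x)i_x=\sum_{s=1}^D\ \sum_{x:\,\rho_Z(x)\ge s}i_x\ge\sum_{s=1}^D\binom{N_s(Z)}2.$$
This proves the lower bound in (5).

**Upper bound.** Given $Z$, sort by decreasing $\rho_Z$. List each block $j\notin Z$ contiguously, as $X_j$ followed by $Y_j$. Exactly the blocks in $Z$ are violated, and both inequalities above are equalities.

**Expanding (5).** The number of items with $\rho_Z=s$ is
$$R^5-R^4u_*(s)+\sum_{j\in Z}p_ju_j(s).$$
Thus $N_s(Z)=\lambda_s+e_Z(s)$, where $\lambda_s=R^5(D+1-s)$, and
$$\binom{N_s(Z)}2=\binom{\lambda_s}2+\bigl(\lambda_s-\tfrac12\bigr)e_Z(s)+\tfrac12e_Z(s)^2.$$
The vector $U_j$ equals $-1$ on $(\ell_j,\mu_j]$, equals $1$ on $(\mu_j,\nu_j]$, and is zero elsewhere. Hence $\sum_sU_j(s)=0$ and $\sum_ssU_j(s)=r_j^2$, so
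$$\sum_s\bigl(\lambda_s-\tfrac12\bigr)U_j(s)=-R^5r_j^2.$$
Substituting in (5) gives (3), with
$$\Gamma=\sum_{j\in J}r_jp_j^2+\sum_{s=1}^D\left[\binom{\lambda_s}2-\bigl(\lambda_s-\tfrac12\bigr)R^4U_*(s)\right].\qquad∎$$

## C Proof of Lemma 3

The possible values of $\ell_j,\mu_j,\nu_j$, for the two offsets, lie in six disjoint ranges. Within each range, the nonzero entries of the vectors $u_j$ have the same sign. Therefore $\sum_{j\in Z}u_j=u_*$ if and only if $Z$ is a solution contained in $S$. Taking tail sums is injective, so the same condition characterizes $\sum_{j\in Z}U_j=U_*$.

Write
$$e_Z=R^4\Bigl(\sum_{j\in Z}U_j-U_*\Bigr)+\sum_{j\in Z}(p_j-R^4)U_j.$$
By (2), every coordinate of the second term has absolute value at most $4q^2WR^3\le R^4/100$. Also by (2), when $K=R^3$ the last sum in (3) lies between $-2q^2R^7\ge-R^8/200$ and $0$.

(a) If $Z\subseteq S$ is a solution, the first term of $e_Z$ vanishes. Hence
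$$\tfrac12\|e_Z\|_2^2\le\tfrac12\cdot6R\cdot16q^4W^2R^6=0.12R^8<R^8/8.$$

(b) If $S$ is not solvable, then $\sum_{j\in Z}U_j-U_*$ is a nonzero integer vector for every $Z$. Some coordinate of $e_Z$ thus has absolute value at least $0.99R^4$. The expression in braces in (3) is at least $0.49R^8-R^8/200>3R^8/8$.

(c) For $K=3R^3$, inequality (2) shows that each $j\in Z$ contributes at least $R^3p_j^2\ge R^{11}/4$ to the last sum in (3). Since $|U_*(s)|\le q$, we have
$$\tfrac12\|e_\emptyset\|_2^2\le3q^2R^9<R^{11}/4.$$
The minimum is therefore attained at $Z=\emptyset$, and $e_\emptyset=-R^4U_*$ does not depend on $S$. Finally,
$$\sum_x\rho(x)=\sum_x\rho_\emptyset(x)=\sum_s\bigl(\lambda_s+e_\emptyset(s)\bigr),$$
which does not depend on $S$ either. ∎

## D Proof of Lemma 4

Choose $\eta>0$ with $\mathcal I=[x_0-2\eta,x_0+2\eta]\subset(0,1)$, and set
$$\Lambda=\max_{\mathcal I}|\varphi'|+\eta^{-1}\max_{\mathcal I}\varphi.$$
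For $|y-x_0|\le\eta$ and any $z\in(0,1]$,
$$\varphi(z)\ge\varphi(y)-\Lambda|z-y|.\tag{6}$$
For $z\in\mathcal I$ this follows from the mean value theorem. For other $z$ the right side is nonpositive. Let $\varphi_{\min}=\inf\varphi$ and $\delta=\min\{\eta,\varphi_{\min}/(2\Lambda)\}$.

Given $\pi$, let $\pi'$ have the padding in its input positions and the core in the order induced by $\pi$. Let $v$ count the pairs that contain a padding item and that $\pi$ reverses relative to the inputs. For a core item $x$, let $v_x$ count those pairs that contain $x$. Then $\sum_xv_x\le v$, and the depths of $x$ in $\pi$ and $\pi'$ differ by at most $v_x$.

With $T$ inputs, pairs containing a padding item cost at least $T\varphi_{\min}v$ in $\pi$, and nothing in $\pi'$. A core pair $\{x,y\}$ has the same number of disagreements in both orders, at most $T$. By (6), its weight in $\pi$ is at least its weight in $\pi'$ minus $\Lambda(v_x+v_y)/n$. Each core item belongs to at most $\delta n$ core pairs, so
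$$\mathrm{cost}(\pi)-\mathrm{cost}(\pi')\ge T(\varphi_{\min}-\Lambda\delta)v.$$
This is positive unless $v=0$. ∎

## E Proof of Lemma 5

Take $\delta$ small enough for Lemma 4, and such that $-\varphi'\in[2\gamma/3,4\gamma/3]$ on $[x_0-\delta,x_0+\delta]\subset(0,1)$. We may restrict attention to centers with the padding in place. For consecutive depths in the core,
$$\frac{2\gamma}{3n}\le g(t)-g(t+1)\le\frac{4\gamma}{3n}.\tag{7}$$
Up to a constant, the cost is given by the last two terms of (1), with $h$ and $V$ restricted to the core.

**Step 1: the chain items precede the active items.** Let $\mathrm{cost}^-$ be the cost with the violation terms for pairs of a chain item and an active item omitted. Then $\mathrm{cost}^-\le\mathrm{cost}$, with equality when all chain items precede all active items.

Suppose that an optimal center places some active item before a chain item. First sort $G$ within the positions it occupies. The terms of $\mathrm{cost}^-$ involving $G$ add up to
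$$\sum_{x\in G}(2b_x-k_x)g(t_x),$$
where $k_x$ counts the items of $G$ before $x$, and $b_x$ counts those among them that are successors of $x$. The sum $\sum k_xg(t_x)$ depends only on the occupied positions, and sorting makes every $b_x$ zero. So sorting does not increase $\mathrm{cost}^-$. Sort $H$ in the same way.

Let $I>0$ be the number of pairs in which an active item precedes a chain item. Move all chain items ahead of all active items, preserving the order within each of these two sets. There are three effects.

- The active items move down by a total of $I$ positions. By (4) and (7), their terms $-h(x)g(t_x)$ increase in total by at most $\frac{F-1}{8}\cdot\frac{4\gamma}{3n}I=\frac{(F-1)\gamma I}{6n}$.
- Their violation terms do not increase, because $g$ decreases on the core.
- The chain items after any given active item form a suffix of $G$ and a suffix of $H$. Their average value of $h$ is at least $(F-1)/2$. By (7), the terms $-h(x)g(t_x)$ of chain items decrease in total by at least $\frac{F-1}{2}\cdot\frac{2\gamma}{3n}I=\frac{(F-1)\gamma I}{3n}$.

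Thus $\mathrm{cost}^-$ strictly decreases, and it equals the cost of the resulting permutation. This contradicts optimality.

**Step 2: the order of the chain items.** Pairs of chain items now have a cost that depends only on the order of those items. The cost of all other pairs is independent of that order.

By summation by parts and (7), the cost of the chain pairs is a positive linear combination of the numbers of disagreements among the first $k$ chain items, for $k\le2F$. If these $k$ items include $k_1$ from $G$ and $k_2$ from $H$, they have at least
$$k_1k_2\ge F\max\{0,k-F\}$$
disagreements. Listing $G$ and then $H$ attains this bound for every $k$. Let $\kappa_0$ be the resulting cost of the chain pairs.

**Step 3: the active items.** If these have order $\omega$, then $t_x=x_0n+i_x$. By (4) and the count in Appendix A, the total cost is
$$\kappa_0+\sum_{i=0}^{m-1}(2F+i-Lq^2D)\,g(x_0n+i)-L\sum_x\rho(x)g(t_x)+\sum_{(x,y)\in V(\omega)}\bigl(g(t_x)+g(t_y)\bigr).$$
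For $0\le i<m$, Taylor's theorem gives
$$g(x_0n+i)=\varphi(x_0)-\frac{\gamma i}{n}+O(m^2/n^2).$$
Use this expansion in the third term, and use $g=\varphi(x_0)+O(m/n)$ in the fourth. Since $LD\le n$, the total error is
$$O(LDm^3/n^2+m^3/n)=O(m^3/n)=O(L/n).$$
Uniformly in $\omega$, the cost is therefore
$$\kappa+\frac{\gamma L}{n}\bigl(\Phi_K(\omega)+O(1)\bigr),$$
where
$$\kappa=\kappa_0+\sum_{i=0}^{m-1}(2F+i-Lq^2D)\,g(x_0n+i)-L\varphi(x_0)\sum_x\rho(x).$$
By Lemma 3(c), $\kappa$ does not depend on $S$. For the AP profile, it is an explicit sum of polynomially many rationals of polynomial length. Minimizing over $\omega$ gives both assertions. ∎

## F Proof of Theorem 1

The cost of a given center can be computed exactly in polynomial time, so the problem is in NP.

For hardness, output $P(J,1/2,n)$ with $n=R^3L$. This size is polynomial in $q$ and $W$, and $M/n=O(1/R)$. The AP profile has $\varphi(1/2)=1$ and $\gamma=2$, so Lemma 5 applies with $K=R^3$:
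$$\min\mathrm{cost}=\kappa+\frac{2}{R^3}\bigl(\min\Phi_{R^3}+O(1)\bigr).$$
Use the threshold $\theta=\kappa+2(\Gamma+R^8/4)/R^3$. By Lemma 3, for large $R$ the minimum cost is below $\theta-1$ if $J$ is solvable, and above $\theta+1$ otherwise.

Every center has cost less than $n^2$. An approximation within a factor $1+n^{-2}$ would therefore distinguish the two cases. This excludes an FPTAS unless P = NP. ∎

## G Proof of Theorem 2

**Tractable cases.** For $T=1$, the input has cost zero. For $T=2$ and nondecreasing $\varphi$, apply Lemma 1. All values $h(x)$ can be computed in $O(n\log n)$ time by scanning $\sigma$ and storing the $\tau$-positions seen so far in a balanced search tree.

**Two permutations, $\varphi$ not nondecreasing.** By continuity of $\varphi'$, there is a rational $x_0\in(0,1)$ with $\gamma=-\varphi'(x_0)>0$. The reduction need not know $\gamma$ or $\varphi(x_0)$.

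For every $n\le R^4L$ for which $P(J,x_0,n)$ is defined, request an optimal center and extract its order $\omega$ of the active items. Accept if any of these orders satisfies
$$\Phi_{R^3}(\omega)<\Gamma+R^8/4.$$
This is a polynomial-time Turing reduction. By Lemma 3(b), it never accepts an unsolvable instance.

Suppose that $J$ is solvable. Consider the multiple $n$ of the denominator of $x_0$ nearest to $\gamma R^3L/(2\varphi(x_0))$. Then $M/n=O(1/R)$. For large $R$, this value is among those tried and satisfies the hypothesis of Lemma 5.

For this $n$ we have $|K-R^3|=O(1/L)$. Hence $|\Phi_K-\Phi_{R^3}|=O(m^2/L)=O(1)$ on every order. By Lemmas 5 and 3(a), the returned order satisfies
$$\Phi_{R^3}(\omega)\le\Gamma+R^8/8+O(1),$$
and the reduction accepts.

**Three or more permutations.** For every fixed $T\ge3$, minimizing the total Kendall's tau distance to $T$ permutations is NP-hard (Dwork et al. 2001; Biedl, Brandenburg, and Deng 2009; Peters 2026; Madarasi 2026).

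Take such an instance on $k$ items, and pad it to $n=2k^4$ items with the core starting at depth $n/2$. For large $k$, Lemma 4 keeps the padding in place. The cost is then $\varphi(1/2)$ times the total Kendall distance on the core, up to an error $O(Tk^3/n)=O(1/k)$. Kendall distances are integers, so for large $k$ every optimal center induces an optimal Kendall center. ∎

## H Proof of Lemma 6 and Theorem 3

There are $2n$ items. We halve all costs, so that depth $t\ge1$ has weight $g(t)=n/(2t)>1/4$. Note that $8$ divides $n$. For large $R$, we have $M\le n/512$.

*Proof of Lemma 6.* Let $\pi$ be an optimal center.

**Pairs from different instances.** Each such pair has exactly one disagreement. Let $k_1,k_2$ be the numbers of items of the two instances among the first $k$ items of $\pi$. By summation by parts, these pairs cost
$$\sum_{k=2}^{2n-1}k_1k_2\bigl(g(k-1)-g(k)\bigr)+n^2g(2n-1).$$
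If one instance is listed entirely before the other, then $k_1k_2=n\max\{0,k-n\}$. The excess of $\pi$ over that arrangement is therefore
$$\Delta=\sum_{k=2}^{2n-1}\bigl(g(k-1)-g(k)\bigr)\min\{k_1k_2,\,(n-k_1)(n-k_2)\}.$$
It suffices to prove $\Delta=0$, since the term $k=n$ then gives $k_1k_2=0$.

Rename the instances so that instance 1 is the first to have $3n/4$ items listed in $\pi$. Let $z<3n/4$ be the number of items of instance 2 listed by then. For the $n/8$ values of $k$ starting at $3n/4+z$,
$$k_1\ge3n/4,\qquad k_2\ge z,\qquad n-k_1\ge n/8,\qquad n-k_2\ge n/8.$$
The minimum in the formula for $\Delta$ is then at least $nz/64$. Since $g(k-1)-g(k)\ge1/(8n)$,
$$\Delta\ge nz/4096.\tag{8}$$

**Pairs from the same instance.** Let $\pi'$ list instance 1 and then instance 2. Within each, put the padding in place and order the core as in $\pi$. Write $t'_x$ for depths in $\pi'$.

For a core item $x$, let $v_x$ count the padding items of its own instance that lie on the wrong side of $x$ in $\pi$. Put $v=\sum_xv_x$. These pairs cost at least $v/2$ in $\pi$, and nothing in $\pi'$. We claim that every core item satisfies
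$$t_x\le t'_x+z+16v_x.\tag{9}$$
There are three cases.

- If $x$ belongs to instance 2, then $t_x\le t'_x+v_x$.
- If $x$ belongs to instance 1 and $v_x\le n/8$, then at most $n/2+m+n/8<3n/4$ items of instance 1 precede it in $\pi$. So at most $z$ items of instance 2 precede it, and $t_x\le t'_x+v_x+z$.
- If $x$ belongs to instance 1 and $v_x>n/8$, then $t_x<2n<16v_x$.

All core items have $t'_x\ge n/4$. On $[n/4,\infty)$ we have $|g'|\le8/n$, and $g$ is decreasing everywhere. By (9), the weight of a core pair $\{x,y\}$ in $\pi$ is at least its weight in $\pi'$ minus $\frac8n(z+16v_x+16v_y)$.

There are at most $M^2$ core pairs within the same instance. Each has the same number of disagreements in both orders, at most two. Using (8) and $M\le n/512$, we obtain
$$\mathrm{cost}(\pi)-\mathrm{cost}(\pi')\ge\Delta+\frac v2-\frac{16}{n}\bigl(M^2z+16Mv\bigr)\ge\frac34\Delta.$$
Optimality forces $\Delta=0$. ∎

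*Proof of Theorem 3.* By Lemma 6, we need only compare the two orders of the instances. Pairs from different instances cost the same in both.

The instance placed first is weighted by the profile $\varphi(x)=1/(2x)$. The instance placed second is weighted by the profile $\psi(x)=1/(2(1+x))$. We have $\psi(1/2)=1/3$ and $-\psi'(1/2)=2/9$. Lemma 5 thus applies with $K=R^3$ to the first instance, and with $K=3R^3$ to the second.

By Lemma 3(c), the best cost with instance $i$ placed first is
$$\kappa'+\frac{2}{R^3}\bigl(\min\Phi^{(i)}_{R^3}+O(1)\bigr).$$
Here $\Phi^{(i)}$ is the objective for $S_i$, and $\kappa'$ does not depend on $i$.

Suppose that exactly one of $S_1,S_2$ is solvable. By Lemma 3(a,b), for large $R$ the first half of every optimal center consists exactly of the items of the solvable instance. An oracle that returns an item from the first half of some optimal center therefore selects one of $S_1,S_2$, and its selection is solvable whenever either set is.

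Start with $S=J$. While $|S|>q$, use the oracle to run a knockout tournament among the sets $S\setminus\{j\}$ for $j\in S$, and replace $S$ by the winner. If $S$ is solvable, then so is at least one of these sets, and hence so is the winner.

After at most $q^4$ oracle calls, $|S|\le q$. Accept if $S$ is a solution. This decides whether $J$ is solvable. ∎
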